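# Empirical optimal transport in the critical dimension: multiplicative chaos and the freezing of Sinkhorn scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fluctuations of empirical optimal transport potentials in dimension four. The two densities are smooth and periodic, one of them is sampled, and the entropic regularization may take any value between $0$ and a multiple of $n^{-1/2}$. The rescaled error is a log-correlated field. It satisfies a pointwise central limit theorem, its supremum is equivalent to an explicit multiple of $\log n$, and its exponential converges to Gaussian multiplicative chaos in the whole subcritical phase.

As a consequence, the output of Sinkhorn's algorithm undergoes a phase transition. For uniform marginals, let $m$ be the effective number of sample points under the Gibbs kernel. If $m>1/16$, the normalized scaling vector converges to a random singular measure. If $m\le 1/16$, it freezes: its largest entry has size $n^{-o(1)}$.

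The proofs rest on showing that the nonlinear part of the potential is asymptotically a local function of the sample, even near the exceptional points that carry the chaos.

## 1. Introduction

Given two probability densities $\mu,\nu$ in dimension $d$, Monge's problem asks for the map $T$ minimizing $\frac12\int|x-T(x)|^2\,d\mu(x)$ subject to $T_\#\mu=\nu$. The solution has the form $\mathrm{id}-\nabla f_0$ (Brenier, 1991), and the potential $f_0$ is what dual solvers compute. In statistics, $\nu$ is seen through $n$ observations, and one wants to know how the computed potential fluctuates around $f_0$.

Linearizing the Monge–Ampère equation suggests that the error is $n^{-1/2}$ times the solution of a second-order elliptic equation driven by white noise. For $d\le3$ this solution is a function, governed by the large scales. For $d\ge5$ its pointwise variance is governed by the smallest scale. The available limit theorems for potentials with small or no regularization follow this division. González-Sanz, Mordant and Sheng (2026) treat $d\le3$ without regularization. Mordant (2024) treats $d\ge5$ with regularization $\varepsilon_n\gg n^{-2/d}$.

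This paper settles the dimension in between, where two things happen at once. Every dyadic scale contributes equally to the variance. Moreover, the nonlinear effects, which have the size $n^{-2/d}$ of the squared distance between neighbouring points, are as large as each of these contributions.

### 1.1. Regularized optimal transport

We work on $\mathbb T=\mathbb R^4/\mathbb Z^4$, with $Y_1,\dots,Y_n$ i.i.d. from $\nu$. For $\varepsilon>0$, let
$$\kappa_\varepsilon(x,y)=\sum_{j\in\mathbb Z^4}e^{-|x-y-j|^2/2\varepsilon}.$$
The empirical entropic potentials $(\hat f,\hat g)$ solve the Schrödinger system
$$\frac1n\sum_{i=1}^n e^{(\hat f(x)+\hat g(Y_i))/\varepsilon}\kappa_\varepsilon(x,Y_i)=1,\qquad \int_{\mathbb T} e^{(\hat f(x)+\hat g(Y_i))/\varepsilon}\kappa_\varepsilon(x,Y_i)\,d\mu(x)=1, \tag{1}$$
for all $x$ and all $i$, respectively. For $\varepsilon=0$, they are the Kantorovich potentials between $\mu$ and the empirical measure, for half the squared distance on $\mathbb T$. We take $\varepsilon=\varepsilon_n$ and study
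$$F_n:=\sqrt n\,(\hat f-f_0),\qquad\text{normalized by }\int F_n\,d\mu=0. \tag{2}$$
Our first question is the following.

> *How large is $F_n$, at one point and uniformly, and what is its limit?*

### 1.2. The scalings of Sinkhorn's algorithm

Sinkhorn's algorithm (Cuturi, 2013) solves (1) for the *scalings* $e^{\hat f/\varepsilon}$ and $e^{\hat g/\varepsilon}$. The analysis of Mordant (2024) proceeds by showing that they are uniformly close, in ratio, to their population counterparts. When $\varepsilon_n\asymp n^{-1/2}$ in dimension four, however, the ratio is the exponential of a multiple of $F_n$, up to a deterministic factor.

For uniform marginals the population scalings are constant, and the natural parameter is
$$m_n:=\mathbb E\sum_{i}\kappa_{\varepsilon_n}(x,Y_i)=n(2\pi\varepsilon_n)^2 .$$

> *What does Sinkhorn's algorithm return when $m_n$ stays bounded?*

### 1.3. Main results (informal)

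**Assumption 1.** The densities $\mu,\nu$ are positive and $\mathcal C^\infty$ on $\mathbb T$, and $0\le\varepsilon_n\le\Lambda n^{-1/2}$ for some fixed $\Lambda$.

Let $T=\mathrm{id}-\nabla f_0$. All our limits are expressed through
$$v(x):=\frac{1}{8\pi^2\sqrt{\mu(x)\,\nu(T(x))}}. \tag{3}$$
First, for every sequence $\varepsilon_n$ allowed by Assumption 1,
$$\frac{F_n(x)}{\sqrt{\log n}}\rightsquigarrow\mathcal N\Big(0,\frac{v(x)}4\Big),\qquad \frac{\|F_n\|_\infty}{\log n}\to\sqrt{\frac{\max v}{2}}\quad\text{in probability}.$$
Second, for every $\beta\ne0$, the random measure
$$\frac{e^{\beta F_n(x)}}{\mathbb E\,e^{\beta F_n(x)}}\,dx$$
converges in law to a Gaussian multiplicative chaos on the subcritical region $\{\beta^2v<8\}$.

Third, for uniform marginals and $m_n\to m$, the normalized scaling vector converges to the normalized chaos of parameter $\gamma^2=1/(2m)$ if $m>1/16$. It freezes if $m\le1/16$.

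### 1.4. Related literature

#### 1.4.1. Limit theorems for transport potentials

For fixed $\varepsilon$, limit laws are due to González-Sanz, Loubes and Niles-Weed (2022) and Goldfeld et al. (2024). Belomestny (2026) studies the dependence of uniform bounds on $\varepsilon$. Manole et al. (2023) prove pointwise limit theorems for smoothed map estimators on the torus.

Our starting point is Mordant (2024). Its two-measure theorem also has one sampled marginal, and it assumes $d>4$ and $\varepsilon_n\gg n^{-2/d}$. We work where both conditions fail, and use none of its results.

In dimension four, González-Sanz, Mordant and Sheng (2026) place the $L^1$ error of the unregularized potential on bounded domains between $n^{-1/2}$ and $n^{-1/2}(\log n)^{5/2}$. On the torus, Theorem 2 identifies the order $\sqrt{\log n/n}$ and its constant. To our knowledge, neither a pointwise limit law nor the asymptotics of the uniform error was known in this dimension, and multiplicative chaos had not been obtained from optimal transport.

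#### 1.4.2. Random matching

The linearization ansatz of Caracciolo et al. (2014) was justified for the cost by Ambrosio, Stra and Trevisan (2019). Goldman, Huesmann and Otto (2021) and Goldman and Huesmann (2022) justified it for averages of the displacement. Huesmann and Sturm (2013) construct the infinite-volume coupling, and Gvalani and Koch (2026) study regularity for regularized problems.

Feng and Mordant (2026) study the fluctuations of the matching cost for $d=2,3,4$, and in dimension four they write the error current as a divergence. Our identity (10) is of that kind. Its unregularized version also appears in González-Sanz, Mordant and Sheng (2026).

Our blow-up argument is in the tradition of Avellaneda and Lin (1987). The idea of proving large-scale regularity for the *difference* of two solutions comes from nonlinear homogenization (Armstrong, Ferguson and Kuusi, 2021).

#### 1.4.3. Log-correlated fields

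Gaussian multiplicative chaos was introduced by Kahane (1985); see Rhodes and Vargas (2014) for a survey. Our limiting field is a variable-coefficient continuum analogue of the four-dimensional membrane model (Schweiger, 2020). Freezing for log-correlated fields was predicted by Carpentier and Le Doussal (2001), and chaos built from non-Gaussian fields is studied by Junnila (2020).

We use the truncated second moment method of Berestycki (2017). As in Claeys et al. (2021), the lower bound on the maximum is deduced from the chaos.

### 1.5. Outline of the paper

Section 2 introduces the linearized operator and the Gaussian limit. Section 3 states the main estimate on the nonlinear remainder. Section 4 contains the limit theorems, and Section 5 applies them to Sinkhorn scalings. Section 6 lists open problems. The proofs are in the appendices.

### 1.6. Notation

Functions on a torus are identified with periodic functions, and $|x-x'|$ is the torus distance between points of a torus. The ball of centre $x$ and radius $r$ is $B_r(x)$, and $B_r=B_r(0)$. The average over a ball $B$ is $\operatorname{avg}_B$. Convergence in law is denoted by $\rightsquigarrow$.

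The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $\mu,\nu,\Lambda$ and on parameters declared fixed. They never depend on $n$, $\varepsilon_n$ or the points considered. Throughout, $n$ is large.

We fix a smooth radial probability density $\eta$ that is positive exactly on the open unit ball, and put $\eta_r=r^{-4}\eta(\cdot/r)$.

## 2. Background on optimal transport

By Cordero-Erausquin (1999), $f_0$ is smooth and $\varphi_0=|\cdot|^2/2-f_0$ is uniformly convex on $\mathbb R^4$. Moreover, $T=\nabla\varphi_0$ is the only gradient of a convex function of this periodic form that pushes $\mu$ to $\nu$. Put $\psi_0=\varphi_0^*$, $g_0=|\cdot|^2/2-\psi_0$ and $S=T^{-1}$. On $\mathbb R^4\times\mathbb R^4$,
$$D(x,y):=\varphi_0(x)+\psi_0(y)-x\cdot y\asymp|x-Sy|^2 .$$

The linearized Monge–Ampère operator is $\mathcal L=\operatorname{div}(\mathsf a\nabla)$, where $\mathsf a=\mu[\nabla^2\varphi_0]^{-1}$. Its Green function is defined by $\mathcal LG(x,\cdot)=\delta_x-\mu$ and $\int G(x,z)\,d\mu(z)=0$. For $0<\theta\le 1$, let $G_\theta$ be its convolution with $\eta_\theta$ in the first variable, and let $G_0=G$. The classical parametrix construction and interior elliptic estimates give
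$$G(x,z)=-\frac{1}{4\pi^2\sqrt{\det\mathsf a(x)}\;(z-x)^\top\mathsf a(x)^{-1}(z-x)}+O(|x-z|^{-1}), \tag{4}$$
$$|\nabla_x^j\nabla_z^lG_\theta(x,z)|\lesssim(\theta+|x-z|)^{-2-j-l}. \tag{5}$$
It follows that
$$C_{\theta,\theta'}(x,x'):=\int G_\theta(x,z)G_{\theta'}(x',z)\,d\mu(z)=v(x)\log\frac1{\theta+\theta'+|x-x'|}+O(1). \tag{6}$$
To see this, let $t=\theta+\theta'+|x-x'|$. By (5), the ball $B_{2t}(x)$ contributes $O(1)$, and outside it both kernels equal $G(x,z)+O(t|x-z|^{-3})$. There, the square of the leading term in (4) integrates to $(8\pi^2\sqrt{\det\mathsf a(x)})^{-1}\log(1/t)+O(1)$. Finally, $\det\mathsf a=\mu^3\,\nu\circ T$ by the Monge–Ampère equation.

Let $\mathbb W$ be a white noise on $\mathbb T$ and set $\mathbb X_\theta(x)=\int G_\theta(x,z)\sqrt{\mu(z)}\,\mathbb W(dz)$. By (6), these are mollifications of a log-correlated Gaussian field. Its multiplicative chaos is the limit, as $\theta\to0$, of
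$$\mathcal M_{\beta,\theta}(dx)=\exp\Big(\beta\mathbb X_\theta(x)-\tfrac{\beta^2}2\mathbb E\,\mathbb X_\theta(x)^2\Big)dx. \tag{7}$$
The usual parameter of the chaos is $\gamma^2=\beta^2v$, and the subcritical phase is $\gamma^2<2d=8$.

## 3. The Schrödinger system at the microscopic scale

### 3.1. An exact linearization

In this section and in the appendices, we dilate space by $L=n^{1/4}$ and work on $\mathbb T_L=\mathbb R^4/L\mathbb Z^4$. We keep the same letters for the dilated objects, which are
$$\mu(\cdot/L),\quad\nu(\cdot/L),\quad v(\cdot/L),\quad LY_i,\quad L^2\varphi_0(\cdot/L),\quad L^{-2}G(\cdot/L,\cdot/L).$$
Thus $\mu$ has mass $n$, the regularization is $\varepsilon=\sqrt n\,\varepsilon_n\le\Lambda$, and (5) holds for $\theta\le L$. The derivatives of order $j$ of $\mu,\nu,\nabla T,\nabla S$ are $O(L^{-j})$. We assume $\varepsilon>0$; the case $\varepsilon=0$ is recovered in Appendix D.

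Put
$$f=F_n(\cdot/L),\qquad g=\sqrt n\,(\hat g-g_0-\varepsilon_n\log n)(\cdot/L),\qquad \varphi=\varphi_0-f,\qquad\psi=\psi_0-g.$$
Let $N\subset\mathbb R^4$ be the periodic extension of the sample. For $y\in N$, set
$$p_x(y)=e^{(x\cdot y-\varphi(x)-\psi(y))/\varepsilon}=e^{(f(x)+g(y)-D(x,y))/\varepsilon}.$$
The system (1) becomes
$$\sum_{y\in N}p_x(y)=1,\qquad\int_{\mathbb R^4}p_x(y)\mu(x)\,dx=1. \tag{8}$$
Write $E_x$ for the expectation with respect to $Y\sim p_x$, and $U=Y-Tx$. Then
$$E_x\,e^{z\cdot Y/\varepsilon}=e^{(\varphi(x+z)-\varphi(x))/\varepsilon}. \tag{9}$$
In particular, $\varphi$ is convex, $E_xU=-\nabla f(x)$, and $p_x$ has covariance $\varepsilon\nabla^2\varphi(x)$.

The points $Z_i=S(Y_i)$ are i.i.d. with density $\mu/n$. For a smooth periodic $\xi$, put $\zeta=\xi\circ S$ and
$$\langle\xi\rangle=\sum_i\xi(Z_i)-\int_{\mathbb T_L}\xi\mu,\qquad Q(\xi)=\int_{\mathbb T_L}E_x\big[\zeta(Y)-\zeta(Tx)-\nabla\zeta(Tx)\cdot U\big]\mu(x)\,dx .$$
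By (8), $\int_{\mathbb T_L}E_x\zeta(Y)\mu(x)\,dx=\sum_i\xi(Z_i)$. Since $\mu(x)\nabla\zeta(Tx)=\mathsf a(x)\nabla\xi(x)$, an integration by parts yields
$$\int_{\mathbb T_L}f\,\mathcal L\xi=\langle\xi\rangle-Q(\xi). \tag{10}$$
With $f_r=\eta_r*f$ and $h_r(x)=\langle G_r(x,\cdot)\rangle$, we obtain
$$f_r(x)=h_r(x)-Q(G_r(x,\cdot)). \tag{11}$$

### 3.2. The nonlinear remainder

The field $h_1$ is a sum of independent terms, and $f-h_1$ is the nonlinear remainder. Even if $U$ were bounded, taking absolute values in (11) would bound the remainder only by $O(\log L)$, which is the size of the maximum of $h_1$. In addition, the measure $e^{\beta h_1}dx$ lives on points around which the sample is atypical at every scale. The remainder must therefore be controlled under changes of measure.

Call *tilt* a function $u=\sum_{j=1}^3\lambda_jG_{r_j}(x_j,\cdot)$, where $r_j\in[1,L]$ and the $\lambda_j$ lie in a fixed bounded interval. Let $\mathbb P_u$ have density $e^{\langle u\rangle}/\mathbb Ee^{\langle u\rangle}$ with respect to $\mathbb P$. For $\beta$ in a fixed bounded interval, let $V$ be either of the two weights
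$$V(x)=e^{\beta f(x)},\qquad V(x)=\sum_i\eta(x-Z_i)\,e^{-\beta g(Y_i)}, \tag{12}$$
and set $W(x)=V(x)e^{-\beta h_1(x)}$.

**Proposition 1.** *The following hold uniformly in $x$, $\beta$ and the tilt $u$.*

1. *$\mathbb E_uW(x)^2\lesssim1$ and $\mathbb E_uW(x)\gtrsim1$.*
2. *For every $a>0$ there is $R<\infty$ with the following property. For all large $n$, there is a variable $W^\flat(x)\in[0,R]$, depending only on the points $Z_i\in B_R(x)$ and not on $u$, such that $\mathbb E_u|W(x)-W^\flat(x)|\le a$.*

The proof occupies Appendices A to C.

## 4. Limit theorems

We return to the unit torus. Assumption 1 is in force.

### 4.1. Pointwise fluctuations

**Theorem 2.** *For each fixed $\beta\in\mathbb R$, uniformly in $x\in\mathbb T$,*
$$\mathbb E\,e^{\beta F_n(x)}\asymp n^{\beta^2v(x)/8}. \tag{13}$$
*If $x_n,x_n'\to x$ and $n^{-1/4}+|x_n-x_n'|=n^{-t/4+o(1)}$ with $t\in[0,1]$, then*
$$\frac1{\sqrt{\log n}}\begin{pmatrix}F_n(x_n)\\F_n(x_n')\end{pmatrix}\rightsquigarrow\mathcal N\left(0,\frac{v(x)}4\begin{pmatrix}1&t\\t&1\end{pmatrix}\right).$$
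*For every $1\le p<\infty$,*
$$\Big(\frac n{\log n}\Big)^{p/2}\,\mathbb E\|\hat f-f_0\|^p_{L^p(\mu)}\to\mathbb E|\mathcal N(0,1)|^p\int(v/4)^{p/2}\,d\mu .$$

The proof is in Appendix D.

### 4.2. Convergence to multiplicative chaos

**Theorem 3.** *Let $\beta\neq0$ and $\Omega_\beta=\{x:\beta^2v(x)<8\}$. On $\Omega_\beta$, the measures (7) converge in probability as $\theta\to0$ to a random measure $\mathcal M_\beta$, which almost surely charges every nonempty open subset. Moreover,*
$$\frac{e^{\beta F_n(x)}}{\mathbb E\,e^{\beta F_n(x)}}\,dx\rightsquigarrow\mathcal M_\beta .$$
*Both convergences hold in the vague topology on $\Omega_\beta$.*

The proof is in Appendix E. The existence of $\mathcal M_\beta$ belongs to the classical theory, and the proof recovers it along the way. The regularization and the nonlinear geometry of the transport enter only through the bounded factor hidden in (13).

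### 4.3. The uniform error

**Theorem 4.** *Both $\max_{\mathbb T}F_n/\log n$ and $-\min_{\mathbb T}F_n/\log n$ converge in probability to $\sqrt{\max v/2}$. In particular,*
$$\frac{\sqrt n}{\log n}\,\|\hat f-f_0\|_\infty\to\frac1{4\pi}\Big(\min_{x}\ \mu(x)\,\nu(T(x))\Big)^{-1/4}\quad\text{in probability}.$$

The proof is in Appendix F.

## 5. Application to Sinkhorn scalings

Let $\mu=\nu$ be uniform, and consider the normalized scaling vector
$$\mathsf w_i=\frac{e^{\hat g(Y_i)/\varepsilon_n}}{\sum_je^{\hat g(Y_j)/\varepsilon_n}},\qquad i=1,\dots,n .$$

**Theorem 5.** *Suppose that $n(2\pi\varepsilon_n)^2\to m\in(0,\infty)$.*

1. *If $m>1/16$, then $\sum_i\mathsf w_i\delta_{Y_i}\rightsquigarrow\mathcal M_\beta/\mathcal M_\beta(\mathbb T)$ with $\beta=-2\pi/\sqrt m$. This chaos has parameter $\gamma^2=1/(2m)$.*
2. *For every $m$,*
$$\frac{\log\max_i\mathsf w_i}{\log n}\to-\Big(1-\frac1{4\sqrt m}\Big)_+^2\quad\text{in probability}.$$

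The proof is in Appendix F. Subcritical chaos is almost surely singular (Rhodes and Vargas, 2014). Hence, for any finite $m>1/16$, the scaling vector converges to a random singular measure, although its population counterpart is uniform. For $m\le1/16$, a single observation receives weight $n^{-o(1)}$.

## 6. Conclusion

In dimension four, the empirical transport potential has the pointwise law, the leading-order extremes and the subcritical chaos of a log-correlated Gaussian field. Three questions remain.

**Open Problem 1.** Do the results hold when both marginals are sampled? Our identity (10) uses the density of $\mu$. The linear heuristic doubles $v$, which would move the threshold to $m=1/8$.

**Open Problem 2.** What is the limit of $\sum_i\mathsf w_i\delta_{Y_i}$ for $m\le1/16$, and what is the limit law of the recentred maximum?

**Open Problem 3.** How does a boundary change the constant in Theorem 4?

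## Appendix A. A priori estimates

Let $\delta=10^{-6}$ and $\mathcal S=\{2^{-j}L:j\ge0\}\cap[1,L]$. For $K\ge1$, define the slowly growing weight
$$K[t]=K^{1-\delta}(K+t)^\delta .$$
It satisfies $K[t]\le K+t$ and
$$K[t+s]\le K[t]\,(1+s/K[t])^\delta,\qquad K[t+s]\le K[t+r]\,(1+s/r)^\delta. \tag{A.1}$$

### A.1. Linear statistics

By (5), a tilt $u$ is bounded and satisfies $\int u^2\lesssim\log L$ and $\int|u|^3\lesssim1$. Since $\int u\mu=0$, we have $\mathbb Ee^{\langle u\rangle}=\big(1+n^{-1}\int(e^u-1-u)\mu\big)^n$. Therefore
$$\log\mathbb Ee^{\langle u\rangle}=\int(e^u-1-u)\mu+o(1)=\frac12\int u^2\mu+O(1). \tag{A.2}$$

Under $\mathbb P_u$, the $Z_i$ are i.i.d. with density $q\mu/n$, where $q=e^u(1+O(n^{-1}\log L))$. Thus $q\asymp1$ and $|q(z)-1|\lesssim\sum_j(1+|z-x_j|)^{-2}$. For bounded $\xi$ and $|\lambda|\|\xi\|_\infty\lesssim1$, this gives
$$|\mathbb E_u\langle\xi\rangle|\lesssim\sup_x\int\frac{|\xi(z)|\,dz}{(1+|z-x|)^2},\qquad\log\mathbb E_ue^{\lambda(\langle\xi\rangle-\mathbb E_u\langle\xi\rangle)}\lesssim\lambda^2\int\xi^2. \tag{A.3}$$

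Call $\xi$ a *bump of scale $r$ at $x$* if
$$|\nabla^j\xi(z)|\lesssim r(r+|z-x|)^{-3-j},\qquad j\le3.$$
By (5), the following are bumps of scale $r$ at $x$:

- $r^j\nabla_x^jG_r(x,\cdot)$, for fixed $j\ge1$;
- $r^{2+j}\nabla^j\eta_r(x-\cdot)$, periodized, for fixed $j\ge0$;
- $G_r(x,\cdot)-G_{2r}(x,\cdot)$ if $r\le L/2$, and $G_L(x,\cdot)$ if $r=L$.

For a bump, (A.3) yields $\mathbb E_ue^{\lambda|\langle\xi\rangle|}\le Ce^{C\lambda^2}$ for $0\le\lambda\le r^2$.

Let $\mathcal A_K(x_0)$ be the event that
$$r|\nabla h_r(x)|+r^2|\langle\eta_r(x-\cdot)\rangle|\le K[|x-x_0|+r]^2 \tag{A.4}$$
for all $x$ and all $r\in\mathcal S$ with $r\ge K[|x-x_0|]$. Comparing the weights shows that
$$\mathcal A_K(x_0)\subset\mathcal A_{K'}(b)\quad\text{whenever }K'\ge K(1+|b-x_0|)^{2\delta}. \tag{A.5}$$

**Lemma 6.** *For every tilt $u$, $\mathbb P_u(\mathcal A_K(x_0)^c)\le Ce^{-cK^4}$.*

*Proof.* Fix $r\in\mathcal S$ with $r\ge K$, and a ball $B$ of radius $r$ containing a point at which (A.4) is required. By (A.1), $k:=\inf_{x\in B}K[|x-x_0|+r]$ is at most $2r$.

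By the Sobolev embedding of $W^{5,1}$ into $L^\infty$, the supremum $X$ over $B$ of the left side of (A.4) is at most a constant times an average of variables $|\langle\xi\rangle|$, with $\xi$ a bump of scale $r$. Jensen's inequality gives $\mathbb E_ue^{\lambda X}\le Ce^{C\lambda^2}$ for $\lambda\le cr^2$. Taking for $\lambda$ a small multiple of $k^2$, we get $\mathbb P_u(X>k^2)\le Ce^{-ck^4}$.

Cover the torus by balls of radius $r$, with $O((1+j)^3)$ of them at distance about $jr$ from $x_0$. For those balls, $k^4\gtrsim K^4((1+j)r/K)^{4\delta}$. Summing over $j\ge0$ and over $r$ concludes. ∎

### A.2. The displacement

**Lemma 7.** *Suppose that $|\nabla f(x)|\le k_x:=M[|x-x_0|]$ for all $x$, where $M\ge1$.*

1. *$p_x(|U|>t)\le8e^{-ck_xt}$ for $t\ge Ck_x$.*
2. *$|g(y)+f(Sy)|\lesssim k_{Sy}^2$ for $y\in N$.*
3. *If $\xi$ is a bump of scale $r$ at $x$ and $k=M[|x-x_0|+r]$, then $|Q(\xi)|\lesssim k^2(1+k/r)^5$.*

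*Proof.* (1) By (9) and (A.1), $E_xe^{z\cdot U/\varepsilon}\le e^{Ck_x^2/\varepsilon}$ when $|z|=k_x$. Apply Markov's inequality in the eight coordinate directions, and use $\varepsilon\le\Lambda$.

(2) The inequality $p_{Sy}(y)\le1$ gives $g(y)+f(Sy)\le0$. By (A.1),
$$f(x)-f(Sy)-D(x,y)\le Ck_{Sy}^2-c|x-Sy|^2\quad\text{on }\mathbb R^4.$$
The second equation in (8) then gives $1\le C\varepsilon^2\exp\big((g(y)+f(Sy)+Ck_{Sy}^2)/\varepsilon\big)$, which is the lower bound.

(3) We have $|\nabla^2\zeta(y)|\lesssim r(r+|Sy-x|)^{-5}$. On the segment from $Tx'$ to $Y=Tx'+U$, this is at most $Cr(r+|x'-x|)^{-5}(1+|U|/r)^5$. By part (1) and (A.1), $E_{x'}|U|^j\lesssim k^j(1+|x'-x|/r)^{j\delta}$. It remains to note that $\int r(r+|z|)^{-5}(1+|z|/r)^{7\delta}dz\lesssim1$. ∎

**Lemma 8.** *On $\mathcal A_K(x_0)$, the hypothesis of Lemma 7 holds with $M=C_0K$, for a constant $C_0$. Moreover,*
$$r|\nabla f_r(x)|\lesssim K[|x-x_0|+r]^2\quad\text{for }r\in\mathcal S,\ r\ge K[|x-x_0|]. \tag{A.6}$$

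*Proof.* The bound (A.6) follows from the first claim by (11), (A.4) and Lemma 7(3).

Let $M\ge1$ be the smallest constant for which the hypothesis of Lemma 7 holds. Suppose that $M/K\to\infty$ along some sequence of parameters and of samples in $\mathcal A_K(x_0)$. We pass to subsequences without comment.

*Step 1: rescaling.* By minimality, there is $x_1$ such that $\ell:=|\nabla f(x_1)|=M[t_1]$, where $t_1=|x_1-x_0|$. Then $\ell\to\infty$. Also $\ell\lesssim L$, because $f$ is periodic and $\nabla^2f\le CI$. With $\tau=(K/M)^{1-\delta}\to0$, (A.1) gives
$$|\nabla f(x_1+\ell z)|\le\ell(1+|z|)^\delta,\qquad K[t_1+\ell s]\le\tau\ell(1+s)^\delta .$$
Apply (A.4) with $r\asymp\sqrt\tau\,\ell$. It shows that $\langle\eta_r(x_1+\ell z-\cdot)\rangle=O(\tau)$, locally uniformly in $z$. Since $r/\ell\to0$, after the change of variables $T$ we get
$$\ell^{-4}\sum_{y\in N}\delta_{(y-Tx_1)/\ell}-\nu(Tx_1+\ell y)\,dy\to0\quad\text{vaguely}.$$

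The convex functions
$$\tilde\varphi(z)=\ell^{-2}\big(\varphi(x_1+\ell z)-\varphi(x_1)-\ell z\cdot Tx_1\big)$$
converge locally uniformly to a convex function $\varphi_\infty$, and their gradients converge almost everywhere. Under $p_{x_1+\ell z}$, the variable $(Y-Tx_1)/\ell$ has mean $\nabla\tilde\varphi(z)$ and covariance $\varepsilon\ell^{-2}\nabla^2\tilde\varphi(z)$, which tends to $0$ in $L^1_{\rm loc}$. By Lemma 7(1), no mass reaches a bounded set from infinity. Hence $\nabla\varphi_\infty$ pushes the limit of $\mu(x_1+\ell z)dz$ to the limit of $\nu(Tx_1+\ell y)dy$.

*Step 2: identification of the limit.* Recall that when convex functions converge to a $\mathcal C^1$ function, their gradients converge locally uniformly. If $\ell/L$ has a positive limit, uniqueness of the periodic Brenier map therefore gives $\ell^{-1}\nabla f(x_1)\to0$, which is absurd.

So $\ell/L\to0$, and both limiting densities are constant. Almost every slope belongs to the subdifferential of $\varphi_\infty$ at no more than one point. Hence the Monge–Ampère measure of $\varphi_\infty$ is a positive multiple of Lebesgue measure on $\mathbb R^4$. By the Jörgens–Calabi–Pogorelov theorem for Alexandrov solutions (Cheng and Yau, 1986; see also Figalli, 2017), every such function is a quadratic polynomial.

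Consequently $\ell^{-1}\nabla f(x_1+\ell z)$ converges locally uniformly to an affine function of $z$. This function grows sublinearly and has norm one at the origin, so it is a constant unit vector.

*Step 3: contradiction.* Fix $s\ge1$ and take $r\in\mathcal S\cap[s\ell,2s\ell]$. By Step 2, $\ell^{-1}|\nabla f_r(x_1)|\to1$. On the other hand, (11), (A.4) and Lemma 7(3) give
$$|\nabla f_r(x_1)|\lesssim M[t_1+r]^2/r\lesssim\ell s^{2\delta-1},$$
with a constant independent of $s$. This is impossible for large $s$. ∎

## Appendix B. Dependence on distant points

The next lemma is deterministic. For a finite family $N\subset\mathbb R^4$ and $\psi:N\to\mathbb R$, put
$$\varphi(x)=\varepsilon\log\sum_{y\in N}e^{(x\cdot y-\psi(y))/\varepsilon},\qquad p_x(y)=e^{(x\cdot y-\varphi(x)-\psi(y))/\varepsilon}.$$
Primes denote the same objects for a second function $\psi'$ on $N$. Let $\omega(x)$ be the $1$-Wasserstein distance between $p_x$ and $p_x'$.

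**Lemma 9.** *Let $0<\varepsilon\le\Lambda$ and $\tau\asymp1$. Let $\rho$ be large, $k=\rho^{1/1000}$ and $N\subset B_{10\rho}$. Assume that $|\psi-\psi'|\le\rho^{2/3}$ and that both systems satisfy*
$$|\nabla\varphi(x)-x|\le k\ \text{ on }B_{4\rho},\qquad\Big|\int_{B_{2\rho}}p_x(y)\,dx-\tau\Big|\le\rho^{-20}\ \text{ for }y\in N\cap B_\rho. \tag{B.1}$$
*Then there is $c_0\in\mathbb R$ such that*
$$\int_{B_k}\omega+\sup_{B_k}|\varphi'-\varphi-c_0|+\max_{N\cap B_k}|\psi-\psi'-c_0|\le\rho^{-1/8}.$$

*Proof.* Put $w=\varphi'-\varphi$ and $\bar w=\psi-\psi'$. Then
$$|w|\le\rho^{2/3},\qquad|\nabla w|\le\omega,\qquad p_x(y)/p'_x(y)=e^{(w(x)-\bar w(y))/\varepsilon}.$$
Define
$$J(x)=\sum_y\big(p_x(y)-p_x'(y)\big)\big(w(x)-\bar w(y)\big)=\varepsilon\,\mathrm{KL}(p_x\|p_x')+\varepsilon\,\mathrm{KL}(p_x'\|p_x).$$
Every term of this sum is nonnegative.

We call a quantity *negligible* if it is $O(\rho^{-10})$, and omit negligible terms from the inequalities below. As in Lemma 7(1), $p_x(|Y-x|>t)\le8e^{-ckt}$ for $x\in B_{3\rho}$ and $t\ge4k$, and likewise for $p'_x$. So pairs with $|x-y|>4k$ contribute negligibly, and $\omega\lesssim k$ on $B_{3\rho}$. By (B.1), $N\cap B_\rho$ has $O(\rho^4)$ points.

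Write $w_s=\eta_s*w$ and $\omega_s(x)=\operatorname{avg}_{B_{9s}(x)}\omega$.

*Step 1: a transport–entropy inequality, uniform in $\varepsilon$.* We claim that every ball $B\subset B_{2\rho}$ of radius at least $k$ satisfies
$$\operatorname{avg}_B\omega\lesssim(\operatorname{avg}_BJ)^{1/2}. \tag{B.2}$$
We use the symmetrization argument of Djellout, Guillin and Wu (2004). Let $\Phi$ be $1$-Lipschitz with $p_x(\Phi)=0$, and let $Y,Y'$ be independent with law $p_x$. By Jensen's inequality, symmetry and the convexity of $s\mapsto\cosh\sqrt s$,
$$Ee^{t\Phi(Y)/\varepsilon}\le E\cosh\frac{t|Y-Y'|}\varepsilon\le\frac14\sum_{i=1}^4E\cosh\frac{2t(Y-Y')_i}\varepsilon=\frac14\sum_{i=1}^4e^{\Delta_i(x)/\varepsilon}.$$
Here $\Delta_i(x)=\varphi(x+2te_i)+\varphi(x-2te_i)-2\varphi(x)\ge0$, and the equality comes from (9). The variational formula for relative entropy now gives
$$t\,\omega\le J+\sum_i\Delta_i .$$

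For $t\le k$, convexity gives $\int_B\Delta_i\le4t^2\int_{B'}\operatorname{tr}\nabla^2\varphi$, where $B'$ is $B$ enlarged by $2k$. The divergence theorem and (B.1) bound the last integral by $C|B|$. Thus $\operatorname{avg}_B\omega\lesssim t^{-1}\operatorname{avg}_BJ+t$. Take $t=(\operatorname{avg}_BJ)^{1/2}$ if this is at most $k$. Otherwise use $\omega\lesssim k$.

*Step 2: scales below $k$.* For $x_1\in B_{\rho/2}$, we claim that
$$\sup_{B_k(x_1)}|w-w_k(x_1)|+\max_{N\cap B_{5k}(x_1)}|\bar w-w_k(x_1)|\lesssim k^5\omega_k(x_1). \tag{B.3}$$
The inequality $\log s\le s-1$ gives
$$p'_x(y)\big(w(x)-\bar w(y)\big)\le\varepsilon\big(p_x(y)-p_x'(y)\big)\le p_x(y)\big(w(x)-\bar w(y)\big).$$
By (B.1), the integral of the middle term over $B_{2\rho}$ is negligible. So $\bar w(y)$ lies between the averages of $w$ with weights $p'_\cdot(y)$ and $p_\cdot(y)$. These weights are at most $1$ and have mass $\asymp1$. For $y\in B_{5k}(x_1)$, Poincaré's inequality therefore gives
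$$|\bar w(y)-w_k(x_1)|\lesssim\int_{B_{9k}(x_1)}|w-w_k(x_1)|\lesssim k^5\omega_k(x_1).$$
Summing the two-sided inequality over $y$ instead gives $p_x(\bar w)\le w(x)\le p_x'(\bar w)$. This proves (B.3).

*Step 3: scales above $k$.* For $x_1\in B_{\rho/2}$ and $k\le s\le\rho/100$, we claim that
$$|w_s(x_1)-w_{2s}(x_1)|\lesssim k\,\omega_s(x_1). \tag{B.4}$$
By Newton's theorem, $(\eta_s-\eta_{2s})(\cdot-x_1)$ is the Laplacian of a function $\zeta$ supported in $B_{2s}(x_1)$, with $|\nabla^j\zeta|\lesssim s^{-2-j}$. So the left side of (B.4) equals $|\int\nabla\zeta\cdot\nabla w|$.

By (B.1), $\int_{B_{2\rho}}(p_x-p_x')(\zeta)\,dx$ is negligible. Let $R_x$ be the first-order Taylor remainder of $\zeta$ at $x$. Then
$$(p_x-p_x')(\zeta)=-\nabla\zeta(x)\cdot\nabla w(x)+(p_x-p_x')(R_x).$$
On $B_{4k}(x)$, the function $R_x$ is $O(ks^{-4})$-Lipschitz, and it vanishes there if $|x-x_1|>6s$. Integrating in $x$ proves (B.4).

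*Step 4: a Caccioppoli inequality.* Let $k^6\le r\le\rho/4$ and $|c|\le\rho^{2/3}$. Let $\chi\ge0$ be $O(1/r)$-Lipschitz, equal to $1$ on $B_{2r}$ and to $0$ outside $B_{3r}$. With integrals over $B_{2\rho}$,
$$\sum_y\chi(y)\int(p-p')(w-\bar w)\,dx=\int(w-c)\,(p_x-p_x')(\chi)\,dx-\sum_y\chi(y)(\bar w(y)-c)\int(p-p')\,dx .$$
The last sum is negligible by (B.1). The terms of $J$ are nonnegative, so $\mathcal E(r):=\operatorname{avg}_{B_r}J$ satisfies
$$\mathcal E(r)\lesssim r^{-1}\operatorname{avg}_{B_{4r}}\big(|w-c|\,\omega\big). \tag{B.5}$$

*Step 5: absorption.* Let $\mathcal E^*=\sup\{\mathcal E(r):k^6\le r\le\rho/4\}$, which is finite. If $r\ge\rho/100$, then (B.5) with $c=0$ gives $\mathcal E(r)\lesssim k\rho^{-1/3}$.

Now let $r\le\rho/100$. Let $s$ range over the numbers $2^jk\le\rho/100$, let $s_0$ be the largest of them, and take $c=w_{s_0}(0)$. Since $|\nabla w_{s_0}|\lesssim\rho^{-1/3}$, the bounds (B.3) and (B.4) give
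$$|w-c|\lesssim k^5\sum_s\omega_s+r\rho^{-1/3}\quad\text{on }B_{4r}.$$
By (B.2), $\operatorname{avg}_{B_{4r}}\omega\lesssim\sqrt{\mathcal E^*}$. We also have $\operatorname{avg}_{B_{4r}}(\omega_s\omega)\lesssim\mathcal E^*$ for each $s$:

- If $s>r$, then $\omega_s\lesssim\operatorname{avg}_{B_{13s}}\omega\lesssim\sqrt{\mathcal E^*}$ on $B_{4r}$.
- If $s\le r$, cover $B_{4r}$ by balls $B$ of radius $s$ whose dilates $10B\subset B_{14r}$ have bounded overlap. On each, $\int_B\omega_s\omega\lesssim|B|(\operatorname{avg}_{10B}\omega)^2\lesssim\int_{10B}J$.

Inserting these bounds in (B.5) yields
$$\mathcal E^*\lesssim\frac{\log\rho}k\,\mathcal E^*+\rho^{-1/3}\sqrt{\mathcal E^*}+k\rho^{-1/3}.$$
Hence $\mathcal E^*\lesssim k\rho^{-1/3}$ for large $\rho$. By (B.2), $\int_{B_{k^6}}\omega\lesssim k^{25}\rho^{-1/6}$. Together with (B.3) at $x_1=0$, this bounds the quantity in the statement by $Ck^{26}\rho^{-1/6}\le\rho^{-1/8}$. ∎

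We return to the sample. Define
$$\sigma(b)=\int\eta(b-x)\,E_x[UU^\top]\,dx,\qquad\mathcal G(b,\rho)=\mathcal A_{\rho^{1/2000}}(b).$$

**Lemma 10.** *There are constants $\rho_0,C_1$ with the following property. Let $\rho_0\le\rho\le L^{1/30}$ and $|b-b'|\le L\rho^{-30}$. Consider one sample in $\mathcal G(b,\rho)$ and another, marked by primes, in $\mathcal G(b',\rho)$. Suppose that $N-Tb$ and $N'-Tb'$ coincide in $B_{C_1\rho}$. Then*
$$|\sigma(b)-\sigma'(b')|\le\rho^{-1/9}.$$
*If $b=b'$, there is also $c_0\in\mathbb R$ such that $|f(x)-f'(x)-c_0|$ and $|g(y)-g'(y)+c_0|$ are at most $\rho^{-1/8}$ whenever $y\in N$ and $x,Sy$ lie within distance $\rho^{1/2000}$ of $b$.*

*Proof.* Let $A=\nabla^2\varphi_0(b)$ and $k=\rho^{1/1000}$. For the first sample, use the coordinates $x=b+A^{-1/2}\tilde x$ and $y=Tb+A^{1/2}\tilde y$. The kernel $p$ keeps its form, with potentials
$$\tilde\varphi(\tilde x)=\varphi(x)-\varphi(b)-Tb\cdot(x-b),\qquad\tilde\psi(\tilde y)=D(b,y)-g(y)-f(b).$$
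For the second sample, do the same at $b'$, with the same matrix $A$.

Within distance $O(\rho)$ of either base point, $\nabla^2\varphi_0=A+O(\rho^{-29})$ and $\mu=\mu(b)+O(\rho^{-29})$. There, Lemma 8 gives $|\nabla f|\le k_x=o(k)$. Keep only the atoms with $\tilde y\in B_{10\rho}$, which are the same in both samples if $C_1$ is large. By Lemma 7(1), this changes $\tilde\varphi$, $p$ and the first two moments of $p$ by $O(e^{-c\rho})$ for $\tilde x\in B_{4\rho}$.

We check the hypotheses of Lemma 9. The first condition in (B.1) follows from the bounds just stated. The second holds with $\tau=\sqrt{\det A}/\mu(b)$, by (8) and Lemma 7(1).

For the remaining hypothesis, take $r\in\mathcal S$ with $r\asymp\sqrt\rho$. Within distance $O(\rho)$ of the base point, $|f-f_r|\lesssim kr$, and $|\nabla f_r|\lesssim k^2/r$ by (A.6). So the oscillation of $f$ there is $O(k^2\sqrt\rho)$. Lemma 7(2) then gives $\tilde\psi=|\tilde y|^2/2+O(k^2\sqrt\rho)$ for both samples, whence $|\tilde\psi-\tilde\psi'|\le\rho^{2/3}$.

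Lemma 9 applies and gives the second claim. For the first, note that $U=A^{1/2}(\tilde Y-\tilde x)+O(\rho^{-28})$ for bounded $\tilde x$. The map $\tilde y\mapsto(\tilde y-\tilde x)(\tilde y-\tilde x)^\top$ is $O(k)$-Lipschitz on $B_{4k}(\tilde x)$. Hence $|\sigma(b)-\sigma'(b')|\lesssim k\rho^{-1/8}$, which is at most $\rho^{-1/9}$ for large $\rho$. ∎

## Appendix C. Proof of Proposition 1

### C.1. Local approximations

Let $\mathcal F(b,\rho)$ be the $\sigma$-field generated by the sample points in $B_{C_1\rho}(Tb)$. For a random variable $X(b)$, put
$$X^{(\rho)}(b)=\frac{\mathbb E[X(b)\mathbf 1_{\mathcal G(b,\rho)}\mid\mathcal F(b,\rho)]}{\mathbb P(\mathcal G(b,\rho)\mid\mathcal F(b,\rho))},\qquad\text{with }0/0=0.$$
This is an average of $X(b)$ over the samples in $\mathcal G(b,\rho)$ having the given local configuration. It is an explicit integral over the remaining points, hence jointly measurable in $b$ and the sample.

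By Lemmas 7 and 8, $|\sigma(b)|\lesssim K^2$ on $\mathcal A_K(b)$. So $\sigma(b)$ has bounded moments by Lemma 6, and $|\sigma^{(\rho)}|\lesssim\rho^{1/1000}$. By Lemma 10,
$$|\sigma(b)-\sigma^{(\rho)}(b)|\le\rho^{-1/9}\ \text{ a.s. on }\mathcal G(b,\rho),\qquad|\mathbb E\sigma(b)-\mathbb E\sigma^{(\rho)}(b)|\lesssim\rho^{-1/9}. \tag{C.1}$$

Let $\alpha=1/270$. We claim that
$$|\mathbb E\sigma(b)-\mathbb E\sigma(b')|\lesssim\big((1+|b-b'|)/L\big)^\alpha. \tag{C.2}$$
Take $\rho=(L/(1+|b-b'|))^{1/30}$, which we may assume exceeds $\rho_0$. Record the position of a sample point relative to $Tb$ if it lies in $B_{C_1\rho}(Tb)$, and a cemetery value otherwise. The laws of this record for $b$ and for $b'$ differ by $O(\rho^4|b-b'|/(Ln))$ in total variation.

We can therefore couple two samples so that their local configurations coincide outside an event of probability $O(\rho^{-26})$. Lemmas 6 and 10 and the Cauchy–Schwarz inequality give (C.2).

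### C.2. Cancellation at large scales

Fix $x$. For $s\in\mathcal S$, let $\xi_s=G_s(x,\cdot)-G_{2s}(x,\cdot)$, with $G_{2L}:=0$, and let $\Theta_s=-Q(\xi_s)$. By (11),
$$f_s(x)-h_s(x)=\sum_{s'\in\mathcal S,\ s'\ge s}\Theta_{s'}. \tag{C.3}$$

**Lemma 11.** *There are deterministic numbers $c_s=c_s(x)$, with $\sum_s|c_s|\lesssim1$, for which the following holds. For every large $K$ and every tilt $u$, outside an event of $\mathbb P_u$-probability $Ce^{-cK^4}$, the event $\mathcal A_K(x)$ occurs and*
$$|\Theta_s-c_s|\lesssim s^{-\alpha}\quad\text{for all }s\in\mathcal S\text{ with }s\ge K^{10^5}.$$

*Proof.* Let $\zeta=\xi_s\circ S$ and $\Gamma(b)=\frac12\mu(b)\nabla^2\zeta(Tb)$. Then
$$|\Gamma(b)|\lesssim s(s+|b-x|)^{-5},\qquad|\nabla\Gamma(b)|+|\nabla^3\zeta(Tb)|\lesssim s(s+|b-x|)^{-6}.$$
Put $\rho=s^{1/30}$ and
$$I_s=\int_{|b-x|\le s^{1.1}}\operatorname{tr}\big(\Gamma(b)\,\sigma^{(\rho)}(b)\big)\,db,\qquad c_s=-\mathbb EI_s .$$
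If $\rho<\rho_0$, set $c_s=0$ instead.

*Step 1: reduction to $I_s$.* Suppose that $\mathcal A_K(x)$ occurs and $s\ge K^{10^5}$. Then $K[s]^9\lesssim s^{0.001}$. We make four successive replacements in $Q(\xi_s)$, estimating the first three as in Lemma 7(3).

- Replacing the Taylor remainder by its quadratic term costs $O(K[s]^9/s)$.
- Replacing $E_b[UU^\top]$ by its mollification $\sigma(b)$ costs $O(K[s]^2/s)$, by the bound on $\nabla\Gamma$.
- Discarding $|b-x|>s^{1.1}$ costs $O(K[s]^2s^{-0.09})$.
- For the remaining $b$, (A.5) gives $\mathcal A_K(x)\subset\mathcal G(b,\rho)$, because $K(1+s^{1.1})^{2\delta}\le s^{1/60000}$. By (C.1), replacing $\sigma$ by $\sigma^{(\rho)}$ costs $O(s^{-\alpha})$.

Hence $\Theta_s=-I_s+O(s^{-\alpha})$.

*Step 2: the mean.* A change of variables and two integrations by parts give
$$\int\Gamma=\frac12\int\nu\,\nabla^2\zeta=\frac12\int\zeta\,\nabla^2\nu=O(s/L).$$
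With (C.1) and (C.2), this yields $|c_s|\lesssim(s/L)^\alpha+s^{-\alpha}$, which is summable over $\mathcal S$.

*Step 3: concentration.* The variable $I_s$ depends only on the points $Z_i$ in a ball $B$ of radius $O(s^{1.1})$. Moving one point changes it by at most $\Delta=Cs^{-4}\rho^{4.001}\lesssim s^{-3.8}$.

Reveal the points one at a time under $\mathbb P_u$. Each falls in $B$ with probability $O(s^{4.4}/n)$. So the martingale increments are bounded by $\Delta$, and their conditional variances sum to at most $\Sigma=C\Delta^2s^{4.4}$. The inequality of Freedman (1975) bounds the probability of a deviation $t$ by $2\exp(-t^2/(2\Sigma+2\Delta t))$. Therefore
$$\mathbb P_u(|I_s-\mathbb E_uI_s|>1/s)\le2e^{-cs}.$$
Changing the laws of the points one at a time gives
$$|\mathbb E_uI_s-\mathbb EI_s|\lesssim\Delta\int_B|q-1|\lesssim s^{-3.8}s^{2.2}.$$
Lemma 6 and a union bound over $s\ge K^{10^5}$ complete the proof. ∎

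### C.3. End of the proof

*Proof of Proposition 1.* (1) Let
$$\Xi=|f(x)-h_1(x)|+\max_{Z_i\in B_1(x)}|g(Y_i)+f(x)|,$$
where an empty maximum is $0$. For large $K\le L$, take $s\in\mathcal S\cap[K,2K]$ and work on the event of Lemma 11.

By Lemmas 7 and 8, both $|f(x)-f_s(x)|$ and the maximum in $\Xi$ are $O(K^2)$. The same lemmas give $|\Theta_{s'}|\lesssim K[s']^2\lesssim K^{2.2}$ for $s\le s'\le K^{10^5}$. The other terms of (C.3) sum to $O(1)$. Thus
$$\Xi\le K^3+|h_s(x)-h_1(x)|.$$
For $K>L$, the same holds surely with $h_s:=0$, since $\mathcal A_K(x)$ is then certain and $|f|\lesssim L^2$.

The kernel of $h_s(x)-h_1(x)$ is bounded by $C\min\{(1+|z-x|)^{-2},K|z-x|^{-3}\}$. So (A.3) gives $\mathbb E_ue^{\lambda|h_s(x)-h_1(x)|}\le K^{C_\lambda}$ for each fixed $\lambda>0$. Hence
$$\mathbb P_u(\Xi>2K^3)\le Ce^{-cK^4}+K^{C_\lambda}e^{-\lambda K^3},$$
and $\Xi$ has bounded exponential moments of every order.

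The number of points in $B_1(x)$ has bounded moments, and $B_{1/2}(x)$ contains a point with probability at least $c$. Both bounds in part (1) follow.

(2) Fix a large $K$, take $s\in\mathcal S\cap[K^{10^5},2K^{10^5}]$, and then fix a much larger $\rho$. Omitting the argument $x$, write
$$W=X\,e^{\beta(h_s-h_1)}\,e^{\beta(f_s-h_s)},\qquad X=Ve^{-\beta f_s}.$$
We approximate each factor by a local one.

- By Lemma 10, $X^{(\rho)}=Xe^{O(\rho^{-1/8})}$ almost surely on $\mathcal G(x,\rho)$. Indeed, the constant $c_0$ cancels in $X$.
- Restricting the kernel of $h_s-h_1$ to $B_\rho(x)$ makes an error whose second moment under $\mathbb P_u$ is $O(s^2/\rho^2)$, by (A.3).
- By Lemma 11, $f_s-h_s$ is within $O(s^{-\alpha})$ of the constant $\sum_{s'\ge s}c_{s'}$, outside an event of probability $Ce^{-cK^4}$.

Given $a'>0$, suitable $K$ and $\rho$ therefore produce a local variable $W'\ge0$ with $\mathbb P_u(|W-W'|>a'W)\le a'$ for all $u$. For $H>0$,
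$$\mathbb E_u|W-\min(W',H)|\le H^{-1}\mathbb E_uW^2+a'\,\mathbb E_uW+a'H .$$
Choose $H$ large, then $a'$ small, and take $W^\flat=\min(W',H)$. ∎

## Appendix D. Proof of Theorem 2

We first reduce Theorems 2, 3 and 4 to the case $\varepsilon_n>0$. Fix $n$ and the sample. The potentials $\hat f$ are equi-Lipschitz in $\varepsilon$, and by Step 1 of the proof of Lemma 8, any limit point as $\varepsilon\to0$ is a Kantorovich potential. The normalized Kantorovich potential is unique, so the convergence is uniform.

We may thus replace $\varepsilon_n=0$ by a positive number so small that $F_n$ changes by at most $1/n$ outside an event of probability $e^{-n}$. Since $\|F_n\|_\infty\lesssim\sqrt n$ surely, none of the statements is affected.

Now take $u=\beta G_1(x,\cdot)$ and the first weight in (12). By Proposition 1, (A.2) and (6),
$$\mathbb Ee^{\beta f(x)}=\mathbb Ee^{\beta h_1(x)}\;\mathbb E_uW(x)\asymp L^{\beta^2v(x)/2}.$$
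This is (13).

With $u=0$, Proposition 1 shows that $f(x)-h_1(x)$ is bounded in every $L^p$. The field $h_1$ is a sum of $n$ i.i.d. centred, uniformly bounded terms, with covariance given by (6). Since $\log L=\frac14\log n$, the Lindeberg–Feller theorem gives the Gaussian limit.

Finally, (A.3) bounds the exponential moments of $h_1(x)/\sqrt{\log L}$, uniformly in $x$. So the moments converge, and dominated convergence in $x$ gives the last claim. ∎

## Appendix E. Proof of Theorem 3

We prove a slightly more general statement. Let $\beta_n\to\beta\neq0$, and let $V$ be either weight in (12) with parameter $\beta_n$. In this appendix, $x,x'$ and the scales $r$ refer to the unit torus. For a continuous $\vartheta$ with compact support in $\Omega_\beta$, we show that
$$\mathcal M_n(\vartheta):=\int_{\mathbb T}\vartheta(x)\frac{V(Lx)}{\mathbb EV(Lx)}\,dx\rightsquigarrow\mathcal M_\beta(\vartheta). \tag{E.1}$$

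For $r\in[1/L,1]$, put $H_r(x)=\beta_nh_{rL}(Lx)$ and $e_r(x)=e^{H_r(x)}/\mathbb Ee^{H_r(x)}$. Write $\gamma^2(x)=\beta_n^2v(x)$, and fix $a\in(0,1)$ such that $\gamma^2\le8-4a$ on the support of $\vartheta$ for large $n$. For sums of at most three terms with bounded coefficients, (A.2) and (6) give
$$\log\mathbb E\exp\sum_j\lambda_jH_{r_j}(x_j)=\frac12\sum_{j,l}\lambda_j\lambda_l\,\gamma^2(x_j)\log\frac1{r_j+r_l+|x_j-x_l|}+O(1). \tag{E.2}$$
The main task is to prove that
$$\lim_{\theta\to0}\limsup_{n\to\infty}\ \mathbb E\Big|\mathcal M_n(\vartheta)-\int\vartheta\,e_\theta\Big|=0. \tag{E.3}$$

We have $V(Lx)/\mathbb EV(Lx)=e_{1/L}(x)\,W(Lx)/\mathbb E_uW(Lx)$, where $u=\beta_nG_1(Lx,\cdot)$. By Proposition 1, at the price of an arbitrarily small $L^1$ error, we may replace the last ratio by
$$W^*(x)=W^\flat(Lx)/\mathbb E_uW^\flat(Lx).$$
This variable is bounded, depends only on the points in $B_R(Lx)$, and satisfies $\mathbb E_uW^*(x)=1$. From now on $R$ is fixed, and $r',r''$ denote elements of $\{1/L,\theta\}$.

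*Step 1: a barrier.* Fix a small $\theta_0$. Let $\mathcal B(x)$ be the event that
$$H_r(x)\le(\gamma^2(x)+a)\log(1/r)\quad\text{for all }r=2^{-j}\in[1/L,\theta_0].$$
The exponential Markov inequality with parameter $a/8$, together with (E.2), gives
$$\mathbb E\big[e_{r'}(x)\,\mathbf 1\{H_r(x)>(\gamma^2(x)+a)\log(1/r)\}\big]\lesssim r^{a^2/16}. \tag{E.4}$$
The same bound holds with an extra factor $e_{r''}(x')$, $x'\ne x$, with a constant depending on $|x-x'|$.

By (E.4), inserting $\mathbf 1_{\mathcal B(x)}$ in both integrals of (E.3) costs $O(\theta_0^{a^2/16})$ in $L^1$. It therefore suffices to prove, for fixed $\theta_0$, that $\lim_\theta\limsup_n\mathbb E(\int\vartheta\Delta)^2=0$, where
$$\Delta(x)=\big(e_{1/L}(x)W^*(x)-e_\theta(x)\big)\mathbf 1_{\mathcal B(x)} .$$

*Step 2: domination.* Let $t=r'+r''+|x-x'|$. Choose a dyadic $r\in[1/L,\theta_0]$ comparable to $t$, with constants depending on $\theta_0$. We have $\mathbf 1_{\mathcal B(x)}\le e^{-H_r(x)}r^{-\gamma^2(x)-a}$. By (E.2),
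$$\mathbb E\big[e_{r'}(x)e_{r''}(x')e^{-H_r(x)}\big]\lesssim t^{\gamma^2(x)/2}.$$
Since $\gamma^2/2+a\le4-a$, we obtain
$$\mathbb E|\Delta(x)\Delta(x')|\lesssim|x-x'|^{-4+a},$$
uniformly in $n$ and $\theta$. This bound is integrable. By Fatou's lemma, it remains to show that, for fixed $x\ne x'$,
$$\lim_{\theta\to0}\limsup_{n\to\infty}|\mathbb E\Delta(x)\Delta(x')|=0. \tag{E.5}$$

*Step 3: two distinct points.* By the two-point version of (E.4), dropping the constraints at scales $r<\theta_1$ from $\mathcal B(x)$ and $\mathcal B(x')$ costs $O(\theta_1^{a^2/16})$, uniformly in $n$ and $\theta$. We may thus fix $\theta_1$ and keep only finitely many constraints. They bear on the vector $\mathbf H=(H_r(x),H_r(x'))_{\theta_1\le r\le\theta_0}$.

Expand $\Delta(x)\Delta(x')$ into four terms indexed by $(r',r'')$. Let $u_1,u_2$ be the tilts with $\langle u_1\rangle=H_{r'}(x)$ and $\langle u_2\rangle=H_{r''}(x')$. Each term is the product of $\mathbb E[e_{r'}(x)e_{r''}(x')]$ and an expectation under $\mathbb P_{u_1+u_2}$. In the limits below, an index $1/L$ is read as $0$.

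By (5), $\int(u_1^2|u_2|+|u_1|u_2^2)=O(L^{-2}\log L)$. So (A.2) gives
$$\log\mathbb E[e_{r'}(x)e_{r''}(x')]=\int(e^{u_1}-1)(e^{u_2}-1)\mu+o(1)\to\beta^2C_{r',r''}(x,x').$$

Under $\mathbb P_{u_1+u_2}$, the configurations in $B_R(Lx)$ and $B_R(Lx')$ are, up to $o(1)$ in total variation, independent Poisson processes. Since $u_2=O(L^{-2})$ on the first ball and $u_1=O(L^{-2})$ on the second, their laws are within $o(1)$ of their laws under $\mathbb P_{u_1}$ and $\mathbb P_{u_2}$, respectively. The factor $W^*(x)$ is present exactly when $r'=1/L$, and then $\mathbb E_{u_1}W^*(x)=1$. The same holds at $x'$. Hence the product of the factors $W^*$ in the term has expectation tending to $1$.

Now condition on the two local configurations. The other $n-O_{\mathbb P}(1)$ points are i.i.d., and each point contributes $O(n^{-1/2})$ to $\mathbf H$. By the Lindeberg–Feller theorem, $\mathbf H$ converges conditionally to a Gaussian vector whose law does not depend on the conditioning. Its covariance is that of $(\beta\mathbb X_r(x),\beta\mathbb X_r(x'))_r$. For $y\in\{x,x'\}$, the limit of $H_r(y)$ has mean
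$$\beta^2\big(C_{r,r'}(y,x)+C_{r,r''}(y,x')\big).$$

Each coordinate has positive variance, so the boundary of the constraint set has probability zero. The term thus converges to $e^{\beta^2C_{r',r''}(x,x')}$ times the Gaussian probability of the constraints. As $\theta\to0$, these four limits tend to the same value. Their signs are $+,-,-,+$, so (E.5) follows, and with it (E.3).

*Step 4: conclusion.* For fixed $\theta$, the kernel $G_\theta$ is smooth. The central limit theorem in a Sobolev space embedded in $\mathcal C(\mathbb T)$ gives $H_\theta\rightsquigarrow\beta\mathbb X_\theta$, jointly for finitely many $\theta$. With (A.2), this yields $\int\vartheta e_\theta\rightsquigarrow\mathcal M_{\beta,\theta}(\vartheta)$, again jointly.

By (E.3) and Fatou's lemma, $\mathcal M_{\beta,\theta}(\vartheta)$ is Cauchy in $L^1$ as $\theta\to0$. Its limits define a random measure $\mathcal M_\beta$ on $\Omega_\beta$ whose mean is Lebesgue measure. Now (E.3) implies (E.1). Convergence in law for every $\vartheta$ is equivalent to convergence in law in the vague topology.

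Finally, expand $\mathbb W$ in the trigonometric basis. Changing finitely many coefficients multiplies $\mathcal M_{\beta,\theta}$ by a function bounded above and below, uniformly in $\theta$. So for a nonzero $\vartheta\ge0$, the event $\{\mathcal M_\beta(\vartheta)>0\}$ agrees almost surely with a tail event. It has positive probability, hence probability one. ∎

## Appendix F. Proofs of Theorems 4 and 5

Apply Lemma 6 with $K=(\log L)^{1/3}$ at the $O(L^4)$ points of a $1$-net of $\mathbb T_L$. By Lemmas 7 and 8, with probability tending to one,
$$\|\nabla f\|_\infty\lesssim K,\qquad\max_i|g(Y_i)+f(Z_i)|\lesssim K^2,\qquad\sup_x\min_i|x-Z_i|\lesssim K. \tag{F.1}$$

*Proof of Theorem 4.* Let $v_*=\max v$. By (13), $\mathbb P(|f(x)|>t\log L)\lesssim L^{-t^2/2v_*}$ for each fixed $t>0$. A union bound over the net and (F.1) give
$$\|f\|_\infty\le(\sqrt{8v_*}+o_{\mathbb P}(1))\log L .$$

For the lower bound, fix $0<\beta<\sqrt{8/v_*}$ and $a>0$. Let $\vartheta\ge0$ be a nonzero continuous function supported in $\{v>v_*-a\}$. For small $\lambda>0$, (13) at $\beta$ and $\beta-\lambda$ gives
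$$\mathbb E\int\vartheta\,\frac{e^{\beta F_n}}{\mathbb Ee^{\beta F_n}}\,\mathbf 1\{F_n\le(\beta v-a)\log L\}\lesssim L^{\lambda^2v_*/2-\lambda a}\to0 .$$
Without the indicator, the integral converges in law to an almost surely positive variable, by Theorem 3. Hence, with probability tending to one,
$$\max F_n\ge(\beta(v_*-a)-a)\log L .$$
Let $a\to0$ and $\beta\to\sqrt{8/v_*}$. The same argument with $-\beta$ handles the minimum. Since $\log L=\frac14\log n$, the theorem follows. ∎

*Proof of Theorem 5.* Here $Z_i=Y_i$, $g_0$ is constant and $v=1/(8\pi^2)$. Put $\beta_n=-1/(\sqrt n\,\varepsilon_n)$, which tends to $\beta=-2\pi/\sqrt m$. Then $\mathsf w_i$ is proportional to $e^{-\beta_ng(Y_i)}$, and $\gamma^2=\beta^2v=1/(2m)$.

Take the second weight in (12). By translation invariance, $\mathbb EV(x)$ does not depend on $x$, and it equals $L^{\gamma^2/2+o(1)}$ by Proposition 1 and (A.2). For continuous $\vartheta$, uniform continuity gives
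$$\int_{\mathbb T_L}\vartheta(x/L)V(x)\,dx=\sum_i\big(\vartheta(Y_i/L)+o(1)\big)e^{-\beta_ng(Y_i)} .$$
If $m>1/16$, then $\Omega_\beta=\mathbb T$. The first claim follows from (E.1) and $\mathcal M_\beta(\mathbb T)>0$. We also obtain
$$\sum_ie^{-\beta_ng(Y_i)}=L^{4+\gamma^2/2+o_{\mathbb P}(1)}\qquad\text{when }\gamma^2<8. \tag{F.2}$$

For every $\gamma$, Theorem 4 and (F.1) give
$$\max_ie^{-\beta_ng(Y_i)}=L^{\sqrt8\,\gamma+o_{\mathbb P}(1)}.$$
When $\gamma^2<8$, dividing by (F.2) yields
$$\max_i\mathsf w_i=L^{-(\sqrt8-\gamma)^2/2+o_{\mathbb P}(1)}=n^{-(1-1/(4\sqrt m))^2+o_{\mathbb P}(1)}.$$

When $\gamma^2\ge8$, choose $0<t<\sqrt8/\gamma\le1$. The proof of (F.2) applies with $t\beta_n$ in place of $\beta_n$, so
$$\sum_ie^{-\beta_ng(Y_i)}\le\Big(\sum_ie^{-t\beta_ng(Y_i)}\Big)^{1/t}=L^{4/t+t\gamma^2/2+o_{\mathbb P}(1)} .$$
As $t\uparrow\sqrt8/\gamma$, the exponent tends to $\sqrt8\,\gamma$. Thus $\max_i\mathsf w_i=n^{-o_{\mathbb P}(1)}$. ∎
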